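# A Short Proof of Resilient Multi-Dimensional Consensus on Robust Digraphs under Agent-Based and Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the consensus theorem of Chen, Wen and Li for the "auxiliary point" algorithm in $\mathbb R^d$. We assume, as they do, summable residuals, in-degrees of at least $(d+1)F+1$, and denial-of-service (DoS) attacks of limited duration. The proof passes to the limit in a single one-step inequality. The $F$-local case, on $((d+1)F+1)$-robust digraphs, is proved as originally stated. The $F$-total case, on $(dF+1,F+1)$-robust digraphs, is proved when each adversary sends the same value to all its out-neighbors and DoS-free sampling instants recur with bounded gaps. Counterexamples show that this case is false if either condition is omitted. In both cases, agreement needs only residuals that tend to zero. We also refute the optimality claim of the companion optimization theorem. We recover it when every benign cost has the global optimal set as its set of minimizers and the smallest step sizes have a divergent sum.

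**Index Terms.** Resilient consensus, robust digraphs, DoS attacks, compactness, distributed optimization.

## I. Introduction

Agreement in multi-agent systems (MASs) can be attacked through the agents, which may report false states, and through the links, which may be jammed. Algorithms that resist such attacks are often easy to describe. Their convergence proofs are less easy, because false data, outdated data and disturbances must be tracked together.

For scalar states, the standard defense is to discard extreme values [2]. LeBlanc et al. [3] introduced graph robustness to analyze this defense on incomplete networks, and Dibaji and Ishii [4] treated delays. For vector states, Yan et al. [5] let each agent move toward points selected from intersections of convex hulls. Chen, Wen and Li [1] added a rule that holds earlier values during DoS attacks. Their Theorem 1 asserts resilient consensus. Their Theorem 2 builds on it to address resilient multi-dimensional distributed optimization (RMDO).

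The proofs known to us for such algorithms follow two routes. The first, used in [1], [3], [5], defines thresholds recursively near the two extreme values and counts the agents that cross them. The formalization in [6] shows how much bookkeeping this takes even without delays. In [1], the thresholds must also absorb residuals and DoS intervals, after which a perturbed contraction is iterated and a convolution lemma is applied. The second route, used in [7], represents the benign dynamics by stochastic matrices, bounds enough of their entries from below, and studies their infinite products.

Without adversaries, compactness offers another route [8], [9]. The closest work in method is that of Bentaibi et al. [10]. For continuous-time cooperative systems, they take limits of time-shifted trajectories and use the monotonicity of the sets of extremal agents. We use the same principle. The results of [8]–[10] do not apply directly, since the present update may be discontinuous and has adversarial inputs, delays and residuals. We therefore take the limit of an inequality rather than of the dynamics, and we look backward from times of nearly maximal disagreement.

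The contributions are as follows:

- We prove the consensus theorem of [1] without threshold sequences, round counting, contraction estimates or matrix products. The only outside tools are Helly's theorem and the Bolzano–Weierstrass theorem. The $F$-local case keeps the original hypotheses. The $F$-total case requires adversaries that send one value to all out-neighbors, and DoS-free sampling instants with bounded gaps. These two conditions are absent from the statement in [1], and we show that it fails without either one.
- The same argument gives the consensus part of the RMDO theorem in these two cases. The optimality part is false even without attacks. We prove it under stronger assumptions on the minimizers and step sizes.

Section II collects definitions, and Section III states the model. Section IV proves the consensus theorem. Section V treats optimization, Section VI gives the counterexamples, and Section VII concludes.

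## II. Preliminaries

### A. Graph theory

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a digraph on $N$ agents, and let $\mathcal N_i^{in}$ be the set of agents from which $i$ receives values.

**Definition 1** ([3]). Call a member of a set $S\subset\mathcal V$ *$r$-exposed* if it has at least $r$ in-neighbors outside $S$. The digraph is *$r$-robust* if, of any two disjoint nonempty sets, at least one has an $r$-exposed member.

**Definition 2** ([3]). The digraph is *$(r,s)$-robust* if any two disjoint nonempty sets $\mathcal V_1,\mathcal V_2$ satisfy at least one of the following:

1. Every member of $\mathcal V_1$ is $r$-exposed.
2. Every member of $\mathcal V_2$ is $r$-exposed.
3. The two sets have at least $s$ $r$-exposed members in total.

In [1], the third alternative counts only in-neighbors outside $\mathcal V_1\cup\mathcal V_2$. That requirement is stronger, so our results cover it.

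### B. Objective redundancy

**Definition 3** ([7]). Costs $f_1,\dots,f_N$ are *$q$-redundant* if all sums of $N-q$ of them have the same set of minimizers.

### C. Safe kernel

**Definition 4** ([1], [5]). For a list $\mathcal Y$ of $(d+1)F+1$ points of $\mathbb R^d$, the *safe kernel* $\Psi(\mathcal Y,F)$ is the intersection of the convex hulls of all sublists obtained by deleting $F$ entries.

Helly's theorem [11] states that finitely many convex sets in $\mathbb R^d$ have a common point if any $d+1$ or fewer of them do. Any $d+1$ of our sublists omit at most $(d+1)F$ entries in total, so they share an entry. Hence $\Psi(\mathcal Y,F)\ne\emptyset$, as observed in [5].

## III. Problem formulation

The sampling instants are $t_k=kT$, and we write $k$ for $t_k$ in arguments. The agents split into a nonempty benign set $\mathcal B$ and an adversarial set $\mathcal F$. A benign state $x_i(k)\in\mathbb R^d$ obeys

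$$x_i(k+1)=x_i(k)+u_i(k)+\varepsilon_i(k),$$

with control $u_i$ and residual $\varepsilon_i$. Put $\delta_k=\max_{i\in\mathcal B}\|\varepsilon_i(k)\|$, and set $x_i(k)=x_i(0)$ for $k<0$. Assumptions 1–6 below are those of [1].

**Assumption 1.** $\delta:=\sum_{k\ge0}\delta_k<\infty$.

### A. Agent-based attacks

An attack is *$F$-local* if every benign agent has at most $F$ adversarial in-neighbors. It is *$F$-total* if $|\mathcal F|\le F$, in which case it is also $F$-local.

Adversaries choose their values arbitrarily. A *Byzantine* agent may send different values to different out-neighbors. A *malicious* agent $j$ sends one value $x_j(k)$ to all of them. This includes stubborn agents.

**Assumption 2.** $|\mathcal N_i^{in}|\ge(d+1)F+1$ for every $i$.

### B. DoS attacks

A DoS attack blocks an edge during an interval $[h,h+\tau]$. Let $\Pi_D(t,t')$ be the set of times in $(t,t')$ at which some edge is blocked, and let $|\Pi_D(t,t')|$ be its total length.

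**Assumption 3.** There are $\mu_d>0$ and $T_d>1$ such that

$$|\Pi_D(t,t')|\le\mu_d+\frac{t'-t}{T_d}\qquad\text{for all }t'>t\ge0 .$$

Call a sampling instant *clear* if no edge is blocked at that instant. We consider two cases:

- **Case (a).** The digraph is $((d+1)F+1)$-robust and the attack is $F$-local. Byzantine agents are allowed.
- **Case (b).** The digraph is $(dF+1,F+1)$-robust and the attack is $F$-total. The adversaries are malicious, and clear instants recur with bounded gaps.

**Remark 1.** The last condition follows from Assumption 3 if DoS time is counted in sampling periods, so that each blocked instant costs $T$. Indeed, $n$ consecutive blocked instants then give $nT\le\mu_d+(n+1)T/T_d$, which bounds $n$.

### C. Resilient consensus problem

Let $\Xi$ be the convex hull of the benign initial states, and let $\mathbb B_\rho$ be the closed ball of radius $\rho$ about the origin. Two properties are required:

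1. *Consensus:* $x_i(k)-x_j(k)\to0$ for all $i,j\in\mathcal B$.
2. *$\delta$-Validity:* $x_i(k)\in\Xi+\mathbb B_\delta$ for all $i\in\mathcal B$ and all $k$.

### D. RMDO problem

Each agent has a convex cost $f_i:\mathbb R^d\to\mathbb R$. Besides consensus, the benign states should converge to a point of $\mathcal X^*=\arg\min\sum_{i\in\mathcal V}f_i$.

## IV. A resilient consensus algorithm

### A. Algorithm design

We recall the algorithm of [1]. Fix $c\in(1/2,1)$ and weights $\alpha_i\in(1-c,c)$, which may vary with time.

**Algorithm 1.** At step $k$, each benign agent $i$ proceeds as follows.

1. For $j\in\mathcal N_i^{in}$, let $x_{ij}(k)$ be the value that $j$ sends to $i$. If the edge is under an attack $[h,h+\tau]$, use instead the value from the last sampling instant before that attack ($t_0$ if $h=0$).
2. For each coordinate $p$, sort these vectors by increasing $p$-th entry. Let $\mathcal Y_p$ and $\mathcal Z_p$ be the first and the last $(d+1)F+1$ of them. Choose any $y_p\in\Psi(\mathcal Y_p,F)$ and $z_p\in\Psi(\mathcal Z_p,F)$.
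3. Let the auxiliary point $\tilde x_i(k)$ be the centroid of $K=\operatorname{Conv}\{y_1,z_1,\dots,y_d,z_d\}$.
4. Apply $u_i(k)=(1-\alpha_i)(\tilde x_i(k)-x_i(k))$ and transmit the new state.

The update is therefore

$$x_i(k+1)=v_i(k)+\varepsilon_i(k),\qquad v_i(k)=\alpha_ix_i(k)+(1-\alpha_i)\tilde x_i(k).\tag{1}$$

Assumption 3, applied to a single attack, gives $\tau\le\mu_d+\tau/T_d$. Thus attack lengths are uniformly bounded. A held value has age at most $\tau+T$, so there is an integer $D$ such that

$$x_{ij}(k)\in\{x_j(k-D),\dots,x_j(k)\}\qquad(i\in\mathcal B,\ j\in\mathcal N_i^{in}\cap\mathcal B).\tag{2}$$

**Remark 2.** Step 1 presumes that the sample preceding an attack is available. Our proofs use Assumption 3 only through (2). They therefore also cover holding the last value actually delivered, provided each edge delivers at $t_0$ and then with bounded gaps. That variant needs some delivery condition, since zero-length attacks can block every sample [12].

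### B. Performance analysis

As is usual for delayed iterations [13], we work with the hull of the recent states,

$$H(k)=\operatorname{Conv}\{x_j(l):j\in\mathcal B,\ k-D\le l\le k\}.$$

Fix a coordinate $p$, written as a superscript. Let $I(k)=[m(k),M(k)]$ be the projection of $H(k)$ onto that coordinate. Let $q_i(k)$ be the $(dF+1)$-th smallest of the numbers $x_{ij}^p(k)$, $j\in\mathcal N_i^{in}$.

The first lemma contains all the geometry that is needed. It combines the kernel bounds of [5] with the classical fact that a centroid stays away from supporting hyperplanes, which is used for consensus in [14]. Both are proved here.

**Lemma 1.** *Let Assumptions 2 and 3 hold and let the attack be $F$-local. Put $\theta=(1-c)2^{-d-1}$. For every benign $i$, we have $v_i(k)\in H(k)$ and*

$$M(k)-v_i^p(k)\ \ge\ \theta\,\big(M(k)-\min\{x_i^p(k),\,q_i(k)\}\big).\tag{3}$$

*The mirror inequality holds at $m(k)$, with the $(dF+1)$-th largest value.*

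*Proof.* Delete from $\mathcal Y_p$ a set of $F$ entries that includes all adversarial ones. The remaining entries lie in $H(k)$ by (2), so $y_p\in H(k)$. The same holds for every point chosen in Step 2. Hence $K\subset H(k)$ and $v_i(k)\in H(k)$. Deleting instead the last $F$ entries of $\mathcal Y_p$ gives $y_p^p\le q_i(k)$.

The affine function $g(x)=M(k)-x^p$ is nonnegative on $H(k)$. It is at least $g(y_p)/2$ on the subset $(y_p+K)/2$ of $K$. This subset has at least a fraction $2^{-d}$ of the volume of $K$, measured in the affine hull of $K$. Since $g(\tilde x_i(k))$ is the mean of $g$ over $K$,

$$g(\tilde x_i(k))\ge2^{-d-1}g(y_p)\ge2^{-d-1}\big(M(k)-q_i(k)\big).$$

Now $g(v_i(k))\ge(1-c)\,[\,g(x_i(k))+g(\tilde x_i(k))\,]$ gives (3). For the mirror inequality, reverse the coordinate and use $z_p$. ∎

**Lemma 2.** *Under the hypotheses of Lemma 1,*

$$H(k+1)\subset H(k)+\mathbb B_{\delta_k}.\tag{4}$$

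*In particular, Assumption 1 implies $\delta$-validity.*

*Proof.* The right side is convex. By (1) and Lemma 1, it contains every point that generates $H(k+1)$. Validity follows by iterating from $H(0)=\Xi$. ∎

We turn to agreement. The idea is that persistent disagreement produces, in the limit, two groups of agents that stay exactly at the two extremes. Robustness forbids such a pair of groups.

**Lemma 3.** *Let Assumptions 2 and 3 hold, in case (a) or (b). If $\delta_k\to0$, then $\operatorname{diam}H(k)\to0$.*

*Proof.* Suppose that in some coordinate $p$ the width $w(k)=M(k)-m(k)$ has $\limsup w>0$. Choose $k_n\to\infty$ with $0<w(k_n)\to\limsup w$. If this limit is infinite, choose the times so that $w(k_n)=\max_{l\le k_n}w(l)$. Let $\varphi_n$ be the increasing affine map from $I(k_n)$ onto $[0,1]$, extended to $\mathbb R$.

*The limit.* Fix an integer $\sigma\le0$. By the choice of $k_n$, the interval $\varphi_n(I(k_n+\sigma))$ has length at most $1+o(1)$. By (4), it contains $[0,1]$ after enlargement by $o(1)$. Its endpoints therefore tend to $0$ and $1$.

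Pass to a diagonal subsequence along which, for all $\sigma\le0$, $i\in\mathcal B$ and $j\in\mathcal N_i^{in}$,

$$\varphi_n\big(x_i^p(k_n+\sigma)\big)\to\xi_i(\sigma)\in[0,1],\qquad \varphi_n\big(x_{ij}^p(k_n+\sigma)\big)\to\xi_{ij}(\sigma)\in[-\infty,\infty].$$

For $\sigma<0$, take $k=k_n+\sigma$ in (3) and divide by $w(k_n)$. Since the residual vanishes, the left side tends to $1-\xi_i(\sigma+1)$. Hence

$$\xi_i(\sigma+1)=1\ \Longrightarrow\ \xi_i(\sigma)=1\ \text{ and }\ \#\{j\in\mathcal N_i^{in}:\xi_{ij}(\sigma)<1\}\le dF.\tag{5}$$

The mirror statement holds at $0$.

*The two groups.* By (5), the set $\{i\in\mathcal B:\xi_i(\sigma)=1\}$ can only grow as $\sigma$ decreases. It is nonempty for some $\sigma\in[-D,0]$, because $M(k_n)$ is attained by one of the finitely many states in the window. So it equals a fixed nonempty set $S_1$ for all sufficiently negative $\sigma$. The value $0$ likewise gives a nonempty set $S_0$, disjoint from $S_1$. Choose $\sigma_0\le0$ so that both sets are constant for $\sigma\le\sigma_0$.

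*Case (a).* Take $\sigma<\sigma_0$ and $i\in S_1$. If $j\notin S_1$ is a benign in-neighbor of $i$, then (2) gives $\xi_{ij}(\sigma)\in\{\xi_j(\sigma-D),\dots,\xi_j(\sigma)\}$, so $\xi_{ij}(\sigma)<1$. By (5), there are at most $dF$ such $j$. Including adversaries, $i$ has at most $(d+1)F$ in-neighbors outside $S_1$. The same holds for $S_0$, which contradicts Definition 1.

*Case (b).* Clear instants have bounded gaps, so for some $\sigma<\sigma_0$ the instant $k_n+\sigma$ is clear for infinitely many $n$. Keep these $n$, and extract once more so that $\xi_j(\sigma)=\lim\varphi_n(x_j^p(k_n+\sigma))$ exists in $[-\infty,\infty]$ for the malicious agents too. Then $\xi_{ij}(\sigma)=\xi_j(\sigma)$ on every edge into a benign agent. Put

$$\mathcal V_1=\{j\in\mathcal V:\xi_j(\sigma)\ge1\},\qquad\mathcal V_2=\{j\in\mathcal V:\xi_j(\sigma)\le0\}.$$

These sets are disjoint, and their benign parts are $S_1$ and $S_0$. By (5) and its mirror, no benign member is $(dF+1)$-exposed. Thus the first two alternatives of Definition 2 fail. The third fails because there are at most $F$ adversaries. This is again a contradiction. ∎

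Lemmas 2 and 3 give the main theorem.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that either*

- *(a) $\mathcal G$ is $((d+1)F+1)$-robust and the attack is $F$-local, possibly Byzantine; or*
- *(b) $\mathcal G$ is $(dF+1,F+1)$-robust, the attack is $F$-total and malicious, and clear instants recur with bounded gaps.*

*Then Algorithm 1 achieves consensus and $\delta$-validity. Moreover, all benign states converge to one point of $\Xi+\mathbb B_\delta$.*

*Proof.* Validity is Lemma 2. Assumption 1 gives $\delta_k\to0$, so consensus follows from Lemma 3. By (4), all benign states from time $k$ onward lie in a set of diameter at most $\operatorname{diam}H(k)+2\sum_{l\ge k}\delta_l$. This tends to zero, so they have a common limit. ∎

**Remark 3.** The proof uses only that $\theta$ is positive and $D$ is finite. No constant has to be propagated through successive steps or attacks, and this is the source of the simplification. In exchange, we obtain no explicit convergence rate. The statement of [1, Theorem 1] asserts none.

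**Remark 4.** The algorithm in [1] specifies the centroid, whereas the calculation there uses the midpoint of the range of $K$ in each coordinate. Consensus holds for that choice too. Indeed, $\tilde x_i^p(k)\in I(k)$ and $g(\tilde x_i(k))\ge g(y_p)/2$. These give (3) and the projection of (4) onto each coordinate, which is all that Lemma 3 takes from Lemmas 1 and 2.

## V. Resilient multi-dimensional distributed optimization

### A. Algorithm design

**Algorithm 2** ([1]). Compute $v_i(k)$ as in Algorithm 1, choose a subgradient $g_i(k)\in\partial f_i(v_i(k))$, and update by

$$x_i(k+1)=v_i(k)-\beta_{i,k}\,g_i(k)+\varepsilon_i(k).$$

**Assumption 4.** All subgradients have norm at most $L$.

**Assumption 5.** Each sequence $(\beta_{i,k})_k$ is nonnegative and nonincreasing, with $\sum_k\beta_{i,k}=\infty$ and $\sum_k\beta_{i,k}^2<\infty$.

### B. Performance analysis

**Assumption 6.** $\mathcal X^*$ is nonempty and bounded.

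Theorem 2 of [1] asserts consensus and convergence to $\mathcal X^*$ for $F$-redundant costs. Example 3 below refutes the second assertion. The next theorem proves consensus without redundancy. It obtains optimality, by a standard subgradient argument, under considerably stronger hypotheses.

**Theorem 2.** *Let Assumptions 1–6 hold, in case (a) or (b). Then Algorithm 2 achieves consensus. If, in addition,*

$$\arg\min f_i=\mathcal X^*\ \text{ for every }i\in\mathcal B\qquad\text{and}\qquad\sum_k\min_{i\in\mathcal B}\beta_{i,k}=\infty,\tag{6}$$

*then all benign states converge to one point of $\mathcal X^*$.*

*Proof.* The combined residual $\varepsilon_i(k)-\beta_{i,k}g_i(k)$ tends to zero. Lemma 3 therefore gives $\operatorname{diam}H(k)\to0$, which proves consensus.

Assume (6) and fix $x^*\in\mathcal X^*$. Let $\beta_k$ and $b_k$ be the smallest and largest benign step sizes, so that $\sum b_k^2<\infty$. Put

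$$R(k)=\max_{x\in H(k)}\|x-x^*\|,\qquad\gamma_i(k)=f_i(v_i(k))-f_i(x^*)\ge0.$$

The subgradient inequality and $v_i(k)\in H(k)$ give

$$\|v_i(k)-\beta_{i,k}g_i(k)-x^*\|^2\le R(k)^2-2\beta_k\gamma_i(k)+L^2b_k^2.$$

Thus $\max\{R(k),1\}$ increases by at most $L^2b_k^2+\delta_k$ at step $k$, and $R$ is bounded. Adding $\varepsilon_i(k)$ then changes the squared norm by $O(\delta_k)$. So there is a summable sequence $e_k\ge0$ with

$$\|x_i(k+1)-x^*\|^2\le R(k)^2-2\beta_k\gamma_i(k)+e_k.\tag{7}$$

It follows that $V(k)=R(k)^2+\sum_{l\ge k}e_l$ is nonincreasing, and hence $R(k)$ converges.

Since $\operatorname{diam}H(k)\to0$, all the bounded sequences $x_i(k)$ and $v_i(k)$, $i\in\mathcal B$, have the same cluster points. Suppose that none lies in $\mathcal X^*$. By (6) and continuity of the costs, there is $\eta>0$ such that $\gamma_i(k)\ge\eta$ for all benign $i$ and all large $k$. Applying (7) at steps $k,\dots,k+D$ yields

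$$V(k+D+1)\le V(k)-2\eta\beta_{k+D}.$$

Summing over $k$ contradicts $\sum\beta_k=\infty$. Some cluster point therefore lies in $\mathcal X^*$. Taking it as $x^*$, the convergent sequence $R(k)$ has a subsequence tending to zero. Hence $R(k)\to0$. ∎

## VI. Numerical examples

The following examples can be checked exactly. Their digraphs always satisfy one of the first two alternatives of Definition 2, so they are also robust in the sense of [1]. All residuals are zero, and $\alpha_i=1/2$.

### A. Resilient multi-dimensional consensus

Take $d=1$, $F=2$ and the complete digraph on six agents, with $\mathcal F=\{5,6\}$. Every in-degree is $5$, so Assumption 2 holds. The smaller of two disjoint sets has at most three members, and all of them are $3$-exposed. The digraph is therefore $(3,3)$-robust. The safe kernel of five real numbers is their median.

**Example 1 (Byzantine agents in case (b)).** There is no DoS. Agents 1 and 2 start at $0$, and agents 3 and 4 start at $1$. The adversaries always send $0$ to the first pair and $1$ to the second. Every benign agent receives its own value three times out of five, so it never moves. Consensus fails. This is an instance of the classical obstruction to Byzantine agreement when $N\le3F$.

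**Example 2 (No recurring clear instants in case (b)).** This example adapts the alternating attack of [4]. Agents 1 and 2 start at $0$, and agents 3 and 4 start at $2$. The adversaries are malicious and send $0$ at even steps and $1$ at odd steps. Step $0$ is clear, and after it the two pairs are at $0$ and $1$.

For $k\ge1$, block the following edges during $[t_k-T/4,\,t_k+T/4]$:

- for odd $k$, the edges from the adversaries to agents 1 and 2;
- for even $k$, the edges from the adversaries to agents 3 and 4.

Assumption 3 holds with $T_d=2$ and $\mu_d=T$. By the holding rule, from step $1$ onward the first pair always uses the adversarial value $0$ and the second pair always uses $1$. As in Example 1, nobody moves again.

### B. Resilient multi-dimensional distributed optimization

**Example 3 (Redundancy does not imply optimality).** Fix any $d$ and $F$, and any $q\ge F$. Put $r=(d+1)F+1$. Take a core of $2r$ agents and $q+1$ further agents. The in-neighbors of each agent are all core agents other than itself, so Assumption 2 holds. Of two disjoint nonempty sets, one contains at most $r$ core agents, and all its members are $r$-exposed. Both robustness conditions follow.

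Let $f_i=0$ on the core and $f_i(x)=\|x\|$ elsewhere, and take $\beta_{i,k}=1/(k+1)$. After deleting at most $q$ costs, the sum is still a positive multiple of $\|x\|$. Hence $\mathcal X^*=\{0\}$, and the costs are $F$-redundant and even $q$-redundant.

With no attacks, Assumptions 1–6 all hold. Yet a core that starts at a common point $a\neq0$ stays at $a$ forever. The optimality claim of [1, Theorem 2] therefore fails, and no redundancy level depending only on $d$ and $F$ restores it. This agrees with [7], where the required redundancy depends on the digraph.

## VII. Conclusion

One inequality and one passage to the limit prove the consensus theorem for the auxiliary point algorithm. Under the assumptions of [1], the $F$-local statement holds as given. The $F$-total statement holds for malicious adversaries when clear instants recur with bounded gaps, and it fails if either condition is omitted. The same argument gives consensus for the subgradient algorithm in both cases. Optimality does not follow from $F$-redundancy, but it holds under (6).
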